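# Minimum Description Complexity: A Short Proof of the Probabilistic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Beheshti's thesis bounds the description complexity of a least-squares estimate by the observed output error, without assuming that the model set contains the true system. We give a short proof of this result for white Gaussian noise of known variance.

For a fixed full-rank design, the validation step reduces to the symmetry of the triangle inequality. For independent identically distributed (IID) input with finite fourth moment, a summable impulse response and a fixed model order, the asymptotic bounds follow from one lemma on filtered white sequences.

Three points in the IID analysis of the thesis need correction: a variance, a neglected tail term, and a confidence level that must depend on the input kurtosis. We prove corrected statements and give an example for each point.

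# Chapter 1. Introduction

A low-order model of a physical system leaves part of the dynamics out. To choose the order, one has to judge from noisy data how large that part is. The classical derivations of order selection criteria assume that it is zero. Minimum description complexity (MDC), introduced by Beheshti [1], instead uses the output error to validate a range of values for it. This range gives upper and lower bounds on the error of the estimate, and the order with the least upper bound is chosen.

These bounds are the main theorem of [1], where they appear in two forms:

- for a fixed input, in Lemma 1 and Theorems 4.3.2, 5.1.2 and 6.2.1;
- for an IID input, in Corollary 2 and Theorem 5.1.3, which rest on Theorem 4.4.

We prove both forms, always for white Gaussian noise of known variance. For a fixed full-rank design we obtain the same bounds, with an explicit error for the Gaussian approximation. For an IID input with finite fourth moment, a summable impulse response and fixed order, we obtain the same asymptotic bounds on the description complexity. Their confidence levels are at least those of [1] when the input kurtosis is at most 5, as it is for Bernoulli and Gaussian inputs. Section 4.3 lists the departures from the printed IID statements.

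Chapter 2 reviews earlier work and the standard tools. Chapter 3 treats a fixed input and Chapter 4 an IID input. The appendices contain a moment statement and the examples, neither of which is needed for the bounds.

# Chapter 2. Background: Existing Derivations and Tools

## 2.1 Existing Derivations

For a fixed input, [1, Appendix C] applies a central limit theorem to non-identically distributed terms and solves two radical inequalities by cases. Shamsi and Beheshti [2, Theorem 1] restate the resulting bounds, and a journal treatment of the identification problem is [3].

For an IID input, [1, Appendix D] uses six auxiliary lemmas. It controls the inverse Gram matrix through cofactors, expands the variance of the unmodeled term into four pieces, and then treats the noise and the tail separately.

## 2.2 Notations and Standard Results

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\Rightarrow$ for convergence in law. Let $Q(\alpha)=\Pr(|\mathcal N(0,1)|\le\alpha)$. The symbols $O$ and $o$ have their usual meanings; the $O$ of [1] is our $o$. Two limit theorems are used.

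**Berry–Esseen theorem** [4]. If $Y_1,\dots,Y_k$ are IID with mean 0 and variance 1, the distribution function of $k^{-1/2}\sum Y_i$ is uniformly within $0.8\,E|Y_1|^3/\sqrt k$ of the standard normal one.

**Finitely dependent central limit theorem** [5, Theorem 6.4.2]. Let $(Y_n)$ be strictly stationary and $K$-dependent, with mean 0 and finite variance. Then the variance of $N^{-1/2}\sum_{n\le N}Y_n$ tends to some $v\ge0$, and its law tends to $\mathcal N(0,v)$.

We also use a textbook variance formula.

**Lemma 1** Let $\xi$ have IID entries with mean 0, variance 1 and fourth moment $\kappa<\infty$. Put $c=\max(2,\kappa-1)$. For every square matrix $M$,
$$E\,\xi^TM\xi=\operatorname{tr}M,\qquad \operatorname{var}(\xi^TM\xi)\le c\|M\|_F^2 .$$
If $\xi$ is Gaussian and $M$ is symmetric, then $\operatorname{var}(\xi^TM\xi+2b^T\xi)=2\|M\|_F^2+4\|b\|^2$.

**Proof** Symmetrizing $M$ preserves the form and does not increase $\|M\|_F$. For symmetric $M$,
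$$\xi^TM\xi-\operatorname{tr}M=\sum_iM_{ii}(\xi_i^2-1)+2\sum_{i<j}M_{ij}\xi_i\xi_j ,$$
and the terms are uncorrelated. In the Gaussian case $\kappa=3$, and they are also uncorrelated with $b^T\xi$. $\diamondsuit$

## 2.3 Discussion

The plan of first validating the unmodeled term and then bounding the error belongs to [1]. Inverting a test whose variance depends on the parameter goes back to Wilson [6]. Shifted square roots of noncentral chi-square variables are classical [7], and Baraud [8] builds confidence balls from related tests.

Asymptotic normality under undermodeling is known in much greater generality [9], as is the contribution of undermodeling to the parameter variance [10]. The truncation in Lemma 3 is the usual one for sample autocovariances [5, §7.3].

Our contribution is to combine these ideas into a short and complete proof. The saving is modest for a fixed input. It is larger for an IID input, where Lemmas 3 and 4 replace Appendix D of [1].

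# Chapter 3. New Proof for a Fixed Input

## 3.1 Problem Statement

The observed output is
$$y_n=\sum_{j\le n}h_ju_{n-j+1}+w_n,\qquad 1\le n\le N,$$
where $w\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$ is known. Let $S_m\subset\mathbb R^N$ be a model subspace of dimension $1\le m<N$. Write $\theta$ and $\Delta$ for the orthonormal coordinates of $(h_1,\dots,h_N)$ in $S_m$ and in its orthogonal complement. Then
$$y=A\theta+t+w,\qquad t=B\Delta, \tag{3.1}$$
where $A$ and $B$ are known. This chapter uses only (3.1) and the assumption $\operatorname{rank}A=m$, so it also covers signal denoising. Nothing is assumed about $\Delta$.

Put $A^+=(A^TA)^{-1}A^T$, $P=AA^+$ and $G=I-P$. The estimate is $\hat\theta=A^+y$, and the quantities of interest are:

| Quantity | Formula |
|---|---|
| output error (observed) | $x=\lVert Gy\rVert^2/N=\lVert Gt+Gw\rVert^2/N$ |
| unmodeled term | $g=\lVert Gt\rVert^2/N$ |
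| reconstruction error | $z=\lVert A\hat\theta-A\theta-t\rVert^2/N=g+\lVert Pw\rVert^2/N$ |
| subspace impulse response error | $V=\lVert\hat\theta-\theta\rVert^2=\lVert A^+(t+w)\rVert^2$ |
| impulse response error | $Z=V+\lVert\Delta\rVert^2$ |

The description complexity is the expected codelength per sample of a fresh output under the fitted Gaussian density. A fresh output has expected squared distance $N(z+\sigma^2)$ from $A\hat\theta$. Hence, in natural units,
$$\mathrm{DC}=\tfrac12\log(2\pi e\sigma^2)+\frac{z}{2\sigma^2}. \tag{3.2}$$
Bounding or minimizing DC is therefore the same as bounding or minimizing $z$.

## 3.2 The Output Error

Fix $\alpha>0$, and set
$$k=N-m,\qquad q=\frac{k\sigma^2}{2N},\qquad a=\frac{\alpha\sigma}{\sqrt N},\qquad r=\sqrt{x-q+a^2},$$
$$L=\max\{0,(r-a)^2-q\},\qquad U=(r+a)^2-q. \tag{3.3}$$
A negative radicand counts as a failure of the bounds. Expanding the squares gives the bounds (6.46)–(6.50) of [1]. Finally, let
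$$p_k(\alpha)=\max\{0,\ 1-\alpha^{-2},\ Q(\alpha)-7/\sqrt k\}.$$

**Lemma 2** The events $\{|x-Ex|\le\alpha\sqrt{\operatorname{var}x}\}$ and $\{L\le g\le U\}$ coincide. Their probability is at least $p_k(\alpha)$.

**Proof** Choose an orthonormal basis of the range of $G$ in which all $k$ coordinates of $Gt$ are equal, say to $\sigma\mu$. Then
$$Nx/\sigma^2=\sum_{i=1}^k(\xi_i+\mu)^2 \tag{3.4}$$
with independent standard normal $\xi_i$, so the summands are IID. A centered summand $Y=\xi^2-1+2\mu\xi$ satisfies
$$EY^2=2+4\mu^2,\qquad EY^4=60+240\mu^2+48\mu^4\le15(EY^2)^2 .$$
By Cauchy–Schwarz, $E|Y|^3\le\sqrt{15}\,(EY^2)^{3/2}$. Since $1.6\sqrt{15}<7$, the Chebyshev and Berry–Esseen inequalities give the first event probability at least $p_k(\alpha)$.

Put $\rho=\sqrt{g+q}$. By (3.4), $Ex=\rho^2+q$ and $\operatorname{var}x=4\sigma^2\rho^2/N$. The first event is therefore
$$|r^2-a^2-\rho^2|\le2a\rho .$$
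This says that $r,a,\rho$ are the sides of a possibly degenerate triangle. That condition is symmetric in the three sides, so it is equivalent to $|r-a|\le\rho\le r+a$. Squaring and subtracting $q$ gives $L\le g\le U$. $\diamondsuit$

## 3.3 Probabilistic Upper and Lower Bounds

Let $C=(A^+)^TA^+$. By Lemma 1, the mean and variance of $V$ are
$$M(\Delta)=\sigma^2\operatorname{tr}C+\|A^+B\Delta\|^2,\qquad \nu(\Delta)^2=2\sigma^4\|C\|_F^2+4\sigma^2\|CB\Delta\|^2 .$$
Infima and suprema below are taken over the validated set $\{\Delta':L\le\|GB\Delta'\|^2/N\le U\}$, which is determined by the data.

**Theorem 3.3** Consider (3.1) with $\operatorname{rank}A=m<N$, and let $\alpha,\beta>0$.

(a) With probability at least $p_{N-m}(\alpha)\,p_m(\beta)$,
$$L+\frac{\sigma^2}{N}\big(m-\beta\sqrt{2m}\big)\le z\le U+\frac{\sigma^2}{N}\big(m+\beta\sqrt{2m}\big).$$

(b) With probability at least $p_{N-m}(\alpha)(1-\beta^{-2})$,
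$$\inf M-\beta\sup\nu\le V\le\sup M+\beta\sup\nu .$$
On the same event, $Z$ obeys these bounds with $\inf\|\Delta'\|^2$ added on the left and $\sup\|\Delta'\|^2$ added on the right.

**Proof** The event $\{L\le g\le U\}$ depends only on $Gw$. The errors $z$ and $V$ depend only on $Pw$, because $A^+=A^+P$. They are thus independent of that event.

For (a), $N(z-g)/\sigma^2$ has the form (3.4) with $k=m$ and $\mu=0$. It is therefore within $\beta\sqrt{2m}$ of $m$ with probability at least $p_m(\beta)$.

For (b), Chebyshev's inequality gives $|V-M(\Delta)|\le\beta\nu(\Delta)$ with probability at least $1-\beta^{-2}$. When $L\le g\le U$, the true $\Delta$ lies in the validated set. $\diamondsuit$

Part (a) and (3.2) give the bounds of Theorems 5.1.2 and 6.2.1 of [1], and part (b) gives Theorem 4.3.2. Three misprints have been corrected:

- The coefficient $3/2$ in (4.44)–(4.46) of [1] should be $1/2$, as in its (6.48).
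- The $\beta$ term in its (6.55) should use the standard deviation of $z$, as in [2].
- The statement of its Theorem 4.3.2 omits the factor $4\sigma^2$ of its (4.28).

# Chapter 4. Independent Identically Distributed Input

Throughout this chapter we make the following assumptions.

**(H)** The input is IID and independent of $w$, with mean 0, variance 1 and fourth moment $\kappa<\infty$. The system satisfies $\sum|h_j|<\infty$. The subspace $S_m$ consists of the first $m$ taps, and $m$ is fixed as $N\to\infty$.

The fourth moment is also assumed finite in [1, Appendix D]. As before, $c=\max(2,\kappa-1)$.

## 4.1 Asymptotic Behavior of the Errors

For a summable filter $\phi$, let $T_\phi$ be its $N\times N$ lower triangular Toeplitz matrix, and let $\|\phi\|_{H_\infty}=\sup_\omega|\sum_j\phi_je^{ij\omega}|$. By Parseval's identity, the operator norm of $T_\phi$ is at most $\|\phi\|_{H_\infty}\le\|\phi\|_1$. Put $S(\phi,\psi)=\langle T_\phi u,T_\psi u\rangle$.

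**Lemma 3** For summable $\phi$ and $\psi$,
$$ES(\phi,\psi)=\sum_{j\le N}(N-j+1)\phi_j\psi_j,\qquad \operatorname{var}S(\phi,\psi)\le cN\|\phi\|_{H_\infty}^2\|\psi\|^2 . \tag{4.1}$$
Any finite family of the variables $(S-ES)/\sqrt N$ converges in law to a centered Gaussian vector, and its covariances converge to those of the limit.

**Proof** Lemma 1 with $M=T_\phi^TT_\psi$ gives (4.1), because $\|T_\psi\|_F^2\le N\|\psi\|^2$.

Consider a linear combination of the normalized variables. Suppose first that all filters have length at most $K$. For $n\ge K$, the $n$th summand is then a fixed quadratic function of $u_{n-K+1},\dots,u_n$, and the finitely dependent central limit theorem applies.

In general, cut the filters at length $K$. By bilinearity and (4.1), the resulting change in $L^2$ tends to 0 as $K\to\infty$, uniformly in $N$. The limits in $K$ and $N$ can therefore be exchanged, both for the standard deviation and for the characteristic function. Since the linear combination was arbitrary, the joint statement follows. $\diamondsuit$

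Let $d=(0,\dots,0,h_{m+1},h_{m+2},\dots)$ be the unmodeled tail, so that $t=T_du$. Define
$$\delta=\|d\|^2,\qquad \bar g=\sum_{m<j\le N}\Big(1-\frac{j-1}N\Big)h_j^2,\qquad \tau=\|\Delta\|^2-\bar g .$$
By dominated convergence, $\bar g\to\delta$ and $\tau\to0$. Let $l=\|d\|_{H_\infty}^2/\delta$, with $l=1$ if $\delta=0$, and let
$$J(s)=\sqrt{2m\sigma^4+m^2s^2}.$$

**Lemma 4** Under (H):

(i) $\sqrt N(g-\bar g)\Rightarrow\mathcal N(0,v)$ for some $v\le cl\delta^2$.

(ii) $NV\Rightarrow W$, where $EW=m(\sigma^2+\delta)$ and
$$\operatorname{var}W\le2m\sigma^4+4m\sigma^2\delta+2m^2\delta^2\le3J(\delta)^2. \tag{4.2}$$

**Proof** The columns of $A$ are delayed copies of $u$. Thus $\|t\|^2$ and all entries of $A^TA$ and $A^Tt$ have the form $S(\phi,\psi)$. Lemma 3 gives $A^TA/N\to I$ in probability, and
$$A^Tt/\sqrt N\Rightarrow\mathcal N(0,R),\qquad \sqrt N\big(\|t\|^2/N-\bar g\big)\Rightarrow\mathcal N(0,v),$$
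for some covariance matrix $R$ and some $v\le cl\delta^2$. In particular, $A$ has full rank with probability tending to 1. The estimate may be defined arbitrarily otherwise.

Now $Ng=\|t\|^2-t^TA(A^TA)^{-1}A^Tt$, and the last term is $O_P(1)$. This proves (i).

Given $u$, the vector $A^Tw/\sqrt N$ is $\mathcal N(0,\sigma^2A^TA/N)$. Conditioning on $u$ in the characteristic function shows that $A^T(t+w)/\sqrt N\Rightarrow\mathcal N(0,\sigma^2I+R)$. Hence $\sqrt N(\hat\theta-\theta)$ has the same limit. By Lemma 1, the squared norm $W$ of this limit has mean $\operatorname{tr}(\sigma^2I+R)$ and variance $2\operatorname{tr}[(\sigma^2I+R)^2]$.

In the expansion
$$(A^Tt)_i=\sum_{m<j\le n\le N}h_j\,u_{n-i+1}u_{n-j+1},$$
the products of inputs are orthonormal. The second moment is therefore $N\bar g$, and so $R_{ii}=\delta$. This gives the mean of $W$. The first inequality in (4.2) follows from $\operatorname{tr}R^2\le(\operatorname{tr}R)^2$, and the second from $(2\sigma^2-m\delta)^2\ge0$. $\diamondsuit$

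## 4.2 Bounds on the Description Complexity

For random input, [1, Section 5.1] averages the description complexity over the input with the estimate held fixed. This replaces $z$ in (3.2) by its average $\bar z$ over a fresh input. The mean formula in (4.1) gives
$$\bar z=\bar g+\sum_{j\le m}\Big(1-\frac{j-1}N\Big)(\hat\theta_j-h_j)^2 .$$
Consequently,
$$\bar g+(1-m/N)V\le\bar z\le\bar g+V=Z-\tau. \tag{4.3}$$

For $\beta>0$ and $0<\gamma<\sqrt N$, define
$$L'=\frac{L}{1+\gamma/\sqrt N},\qquad U'=\frac{U}{1-\gamma/\sqrt N},$$
$$V_-=\frac{m(\sigma^2+L')-\beta J(U')}N,\qquad V_+=\frac{m(\sigma^2+U')+\beta J(U')}N .$$
The intervals in the next theorem are those of (4.70)–(4.73) in [1]. A negative lower endpoint may be replaced by 0.

**Theorem 4.2** Assume (H) and fix $\alpha,\beta,\gamma>0$. Let $F$ be $\bar z$ or $Z-\tau$. If $\tau=o(N^{-1/2})$, then $F=Z$ is also allowed.

(a) The bounds
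$$L'+V_-\le F\le U'+V_+$$
hold on the intersection of three events whose probabilities have lower limits at least
$$Q(\alpha),\qquad Q\big(\gamma/\sqrt{cl}\big),\qquad 1-\beta^{-2}.$$

(b) The same holds for $V_-\le V\le V_+$, with $1-3\beta^{-2}$ as the third level.

**Proof** The first event is $E_1=\{L\le g\le U\}$. Its level follows from Lemma 2, applied conditionally on $u$.

The second event is $E_2(s)=\{|g-s|\le\gamma s/\sqrt N\}$, for an $s$ chosen below. On $E_1\cap E_2(s)$,
$$L'\le s\le U'. \tag{4.4}$$
If $\delta>0$ and $s=\bar g+o_P(N^{-1/2})$, Lemma 4(i) gives $E_2(s)$ the stated level. If $\delta=0$, then $g=\bar g=0$ and $E_2(\bar g)$ is certain.

For (b), take $s=\bar g$ and
$$E_3=\{|NV-m(\sigma^2+\bar g)|\le\beta J(\bar g)\}.$$
Lemma 4(ii) and Chebyshev's inequality for $W$ give $E_3$ the level $1-3\beta^{-2}$. Since $J$ is increasing on $[0,\infty)$, (4.4) gives the bounds.

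For (a) with $\delta>0$, define $s$ by $F=s+m(\sigma^2+s)/N$. By (4.3) and $V=O_P(1/N)$, we have $s=\bar g+o_P(N^{-1/2})$. Then (4.4) alone gives the bounds, and no third event is needed.

For (a) with $\delta=0$, (4.3) gives $NF\Rightarrow W$, and (4.2) gives $\operatorname{var}W\le J(0)^2$. Repeat the argument for (b) with $F$ in place of $V$. The third level is now $1-\beta^{-2}$, and $L'=0\le U'$ on $E_1$. $\diamondsuit$

**Rate of Convergence** Each event grows with its parameter. Suppose that $\alpha,\beta,\gamma\to\infty$ with $\alpha,\gamma=o(\sqrt N)$ and $\beta=o(N)$. Then the bounds in (a) and (b) hold with probability tending to 1. Since $U-L\le4ar$ and $r=O_P(1)$, the interval in (a) has length
$$O_P\big((\alpha+\gamma)/\sqrt N+\beta/N\big),$$
which tends to 0 in probability.

## 4.3 Comparison with the Original Statement

Like Theorem 4.2, Corollary 2 of [1] lists three separate levels. There are three differences, each illustrated in Appendix B.

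**The variance.** Theorem 4.4 of [1] has $J^2$ where (4.2) has $3J^2$. The printed bound is false, and no constant below 3 works in general. For the auxiliary error $V$ we therefore prove the level $1-3\beta^{-2}$, and make no claim about the printed level $1-\beta^{-2}$. Part (a), which is the selection criterion, keeps the printed third level.

**The tail term.** The thesis neglects $\tau$ when bounding $Z$. This is valid if $\tau=o(N^{-1/2})$, which holds for every exponentially decaying response. It is not valid for every summable response. The description complexity, given by $\bar z$, needs no such condition.

**The second level.** The thesis gives $Q(\gamma/(l+m))$, where we read the $H_\infty$ norm in its definition of $l$ as squared, as homogeneity requires. Since $(l+m)^2\ge4lm$, our level is at least as high whenever $\kappa\le4m+1$. The printed level cannot hold for all $\kappa$.

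# Chapter 5. Conclusion and Future Work

For a fixed input, the MDC bounds follow from a rotation and the triangle inequality. For an IID input, every sum that has to be controlled is an inner product of two filtered copies of the input, so one variance bound handles them all.

All the probability statements concern one model set at a time, and a union bound extends them to a fixed finite family. Chapter 4 does not treat orders that grow with $N$, which would be a natural next step.

# Appendix A. Moments of the Errors

Theorem 4.4 of [1] is phrased in terms of moments. Under (H) alone these can be infinite. Take $m=1$ and a bounded, atomless input law with $\Pr(|u_1|\le\epsilon)\ge1/\log(1/\epsilon)$ for small $\epsilon$. Then $EV\ge\sigma^2E\|u\|^{-2}=\infty$ for every $N$.

The proof in [1] works on an event where $A^TA/N$ is close to $I$. With such conditioning, its mean formula and the corrected variance follow from Lemma 4.

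**Lemma 5** Assume (H) and $E|u_1|^p<\infty$ for some $p>4$. Let $\Omega=\{A^TA\succeq NI/2\}$. Then $\Pr(\Omega)\to1$, and
$$E(V\mid\Omega)=\frac{m(\sigma^2+\bar g)}N+o(N^{-1}),\qquad \operatorname{var}(V\mid\Omega)=\frac{\operatorname{var}W}{N^2}+o(N^{-2}).$$
For $Z$, add $\|\Delta\|^2$ to the mean.

**Proof** We have $\Pr(\Omega)\to1$ because $A^TA/N\to I$ in probability. On $\Omega$, $NV\le4\|A^T(t+w)\|^2/N$.

The $i$th coordinate of $A^T(t+w)$ is $\sum_{n=i}^Nu_{n-i+1}(t_n+w_n)$. Its terms $D_n$ are martingale differences, because $t_n$ involves only $u_1,\dots,u_{n-m}$. They are bounded in $L^p$, because $h$ is summable. Burkholder's inequality [11], in the form
$$\Big\|\sum D_n\Big\|_p^2\le C_p\sum\|D_n\|_p^2,$$
shows that $NV\mathbf 1_\Omega$ is bounded in $L^{p/2}$. Since $p/2>2$, its first two moments converge to those of $W$. $\diamondsuit$

# Appendix B. Examples

## B.1 The Variance

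Take $m=1$, $\sigma=1$, a Bernoulli $\pm1$ input and the single tail tap $h_2=\sqrt2$. Then
$$\sqrt N(\hat\theta-h_1)=\sqrt{2/N}\sum_{n=2}^Nu_nu_{n-1}+N^{-1/2}\sum_{n=1}^Nu_nw_n .$$
The products $u_nu_{n-1}$ are independent signs, and the last term is a standard normal variable independent of them. The second and fourth moments therefore tend to 3 and 27. Thus $N^2\operatorname{var}V\to18$, whereas the printed upper bound tends to $J(2)^2=6$.

## B.2 The Tail Term

Let $h_{2^i}=i^{-2}$ for $i\ge1$, with all other taps zero. For $N=2^i>m$ we have $\tau\ge1/(2i^4)$. With fixed parameters, $U'+V_+=\bar g+O_P(N^{-1/2})$, while $Z\ge\bar g+\tau$. Along this sequence, the printed upper bound on $Z$ fails with probability tending to 1.

## B.3 The Second Level

Let the tail be the single tap $h_{m+1}=1$. Then $l=1$ and $\|t\|^2=\sum_{n\le N-m}u_n^2$, so $v=\kappa-1$. For $\kappa>1+(m+1)^2$,
$$\Pr\big(E_2(\bar g)\big)\to Q\big(\gamma/\sqrt{\kappa-1}\big)<Q\big(\gamma/(l+m)\big).$$
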